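\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{pifont}
\usepackage{booktabs}
\usepackage{cite}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{assumption}{\textbf{Assumption}}

\newcommand{\etal}{\textit{et al.}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\avg}{avg}

\begin{document}

\title{A Short Convergence Proof for\\Serverless Federated Learning with EdgeFLow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated Learning (FL) can dispense with a cloud server if the model is
passed from one cluster of clients to the next. Shi, Hou, Fan and Letaief
proposed such a scheme, EdgeFLow, with a convergence theorem for non-convex
objectives and non-IID data. This paper gives a short, self-contained proof
of their theorem. Each round is described by three vectors, and its progress
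is bounded by completing one square. The key step is to split the coefficient
of the quadratic term in the descent inequality. The proof needs no
restriction on the learning rate, improves two of the four constants, and
avoids an invalid estimate in the original derivation. One-dimensional
examples exhibit the failure of that estimate and show that the smoothness
hypothesis must apply to the local objectives.
\end{abstract}

\section{Introduction}
Edge networks collect data on many devices, and Federated Learning (FL)
\cite{mcmahan} trains a common model without moving those data. Model
parameters travel instead, and the traffic to a distant server is costly.
Sequential FL \cite{li} avoids this traffic by handing the model from client
to client. Yan \etal\ \cite{yan} hand it from cluster to cluster, with
aggregation after every gradient step. In EdgeFLow, due to Shi \etal\
\cite{shi}, the clients of the active cluster take $K$ local steps before
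aggregation. The main theorem of \cite{shi} bounds the average squared
gradient norm of this method for $L$-smooth objectives and learning rates
$\eta$ with $LK\eta<1$.

Analyses of local training mostly follow two routes: 1) tracking a virtual
average of the local models at every step, as in Stich \cite{stich} and Yu
\etal\ \cite{yu}, and 2) treating a whole round as one inexact gradient step,
as in Karimireddy \etal\ \cite{scaffold} and Wang \etal\ \cite{wang}. The
second route resembles the analysis of stochastic gradient descent (SGD) with
biased gradients \cite{ajalloeian}. It has one extra difficulty: the noise of
an early local step is correlated with the gradients at later steps. The usual
remedy loses a factor of two, and the resulting term cancels only when
$LK\eta\le 1/2$; see \cite[App.~C]{wang} or \cite[Lemma~C.1]{fradin}. A recent
perturbation argument \cite{karbalayghareh} allows $LK\eta\le1$, but has
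different hypotheses and yields a different bound.

To our knowledge, the only earlier derivation of the EdgeFLow bound is the one
in \cite{shi}. It states three lemmas without proof, decomposes the linear term
of the descent inequality into three parts, and estimates the quadratic term
separately. That last estimate can fail when $K\ge2$. We start instead from the
averaged gradients of \cite{wang}, the closest precedent for our argument, and
add one scalar inequality that handles all learning rates at once.

This paper contributes the following:
\begin{itemize}
\item We prove the theorem of \cite{shi} using the triangle inequality, the
orthogonality of sampling errors, and one completed square. No earlier
convergence result is invoked.
\item The same lines remove the condition $LK\eta<1$ and lower the constants
$4$ and $4/3$ in the bound to $2$ and $1$.
\item We give exact examples that locate the gap in the original derivation and
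settle how its smoothness hypothesis must be read.
\end{itemize}

Section~\ref{sec:system} recalls the problem and the method.
Section~\ref{sec:theo} states, proves and discusses the theorem.
Section~\ref{sec:ex} contains the examples, on which the proof does not depend,
and Section~\ref{sec:con} concludes.

\section{System Model}\label{sec:system}
This section fixes the learning problem and then the EdgeFLow iteration, in the
notation of \cite{shi}.

\subsection{Problem Setup}
Client $n\in\{1,\dots,N\}$ has the objective
$f_n(\theta)=\E_\xi[\ell(\theta;\xi)]$, where $\ell$ is a loss and $\xi$ is a
random mini-batch of that client's data. The quantity to be minimized and its
optimal value are
\begin{equation}
F(\theta)\triangleq\frac1N\sum_{n=1}^N f_n(\theta),\qquad
F^*\triangleq\inf_{\theta\in\mathbb{R}^d}F(\theta)>-\infty .
\end{equation}
The clients are divided into clusters. Cluster $m$ has client set
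$\mathcal N_m$, size $N_m$, and objective
$F_m\triangleq N_m^{-1}\sum_{n\in\mathcal N_m}f_n$.

\subsection{EdgeFLow Framework}
Fix an initial model $\theta^0$, a learning rate $\eta>0$, and any schedule of
clusters $m(0),\dots,m(T-1)$. Random schedules are covered at the end of
Section~\ref{sec:theo}. Round $t$ has three phases:
\begin{enumerate}
\item \textbf{Local Training}: Each client $n\in\mathcal N_{m(t)}$ sets
$\theta_{n,0}^t=\theta^t$ and computes
\begin{equation}\label{eq:local}
\theta_{n,k+1}^t=\theta_{n,k}^t-\eta\tilde g_{n,k}^t,\qquad 0\le k<K .
\end{equation}
\item \textbf{Aggregation}: The base station averages the final local models,
which gives
\begin{equation}\label{eq:global}
\theta^{t+1}=\theta^t-\frac{\eta}{N_{m(t)}}
\sum_{n\in\mathcal N_{m(t)}}\sum_{k=0}^{K-1}\tilde g_{n,k}^t .
\end{equation}
\item \textbf{Migration}: The model $\theta^{t+1}$ moves to the next cluster.
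\end{enumerate}
As usual in SGD, each $\tilde g_{n,k}^t=\nabla\ell(\theta_{n,k}^t;\xi)$ uses a
fresh, independent mini-batch and is unbiased. Explicitly, order the draws by
$t$, then $k$, then $n$. Given all earlier draws, $\tilde g_{n,k}^t$ has mean
$\nabla f_n(\theta_{n,k}^t)$.

\section{Theoretical Analysis}\label{sec:theo}
This section lists the three hypotheses of \cite{shi}, proves the convergence
bound, and compares the proof with earlier ones.

\begin{assumption}[L-smoothness]\label{ass:smooth}
Every $\nabla f_n$ is $L$-Lipschitz. Hence so is $\nabla F$, and for all
$\theta,\theta'$,
\begin{equation}\label{eq:descent}
F(\theta')-F(\theta)\le\langle\nabla F(\theta),\theta'-\theta\rangle
+\tfrac L2\|\theta'-\theta\|^2 .
\end{equation}
\end{assumption}

\begin{assumption}[Bounded Stochastic Gradient]\label{ass:grad}
Every stochastic gradient used by the method satisfies
\begin{equation}
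\E\|\tilde g_{n,k}^t\|^2\le G^2,\quad
\E\|\tilde g_{n,k}^t-\nabla f_n(\theta_{n,k}^t)\|^2\le\sigma^2 .
\end{equation}
\end{assumption}

\begin{assumption}[Heterogeneity]\label{ass:het}
In every round,
\begin{equation}
\E\|\nabla F(\theta^t)-\nabla F_{m(t)}(\theta^t)\|^2\le\lambda_{m(t)}^2 .
\end{equation}
\end{assumption}

We take $G,\sigma,\lambda_{m(t)}\ge0$. In \cite{shi}, the displayed smoothness
assumption names only $F$, but the text introducing it requires each objective
to be $L$-smooth, and Lemma~1 there relies on this. Section~\ref{sec:smooth}
shows that the theorem is false if only $F$ is smooth. The variance in
\cite{shi} is centered at $\E[\tilde g_{n,k}^t]$, which we read as the mean over
the current mini-batch. Centering at the unconditional mean would give a
stronger hypothesis, so that reading is covered too.

\begin{theorem}\label{th:conv}
Under Assumptions \ref{ass:smooth}--\ref{ass:het}, for all $K,T\ge1$ and every
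$\eta>0$, EdgeFLow satisfies
\begin{equation}\label{eq:main}
\begin{split}
\frac1T&\sum_{t=0}^{T-1}\E\|\nabla F(\theta^t)\|^2
\le\frac{2}{K\eta T}\bigl(F(\theta^0)-F^*\bigr)\\
&+\frac2T\sum_{t=0}^{T-1}\lambda_{m(t)}^2
+\frac2T\sum_{t=0}^{T-1}\frac{L\eta\sigma^2}{N_{m(t)}}+L^2K^2\eta^2G^2 .
\end{split}
\end{equation}
\end{theorem}

Theorem~1 of \cite{shi} is this inequality for $LK\eta<1$, with the first term
on the right multiplied by $2$ and the last by $4/3$. Both terms are
nonnegative, so that theorem follows.

\begin{proof}
For random vectors, write $(X,Y)=\E\langle X,Y\rangle$ and $|X|=(X,X)^{1/2}$.
All iterates and gradients have finite norm by Assumptions \ref{ass:smooth} and
\ref{ass:grad}. Fix $t$, put $\rho=LK\eta$, and let $\avg$ be the average over
the $KN_{m(t)}$ pairs $(n,k)$ of the round. Define
\begin{equation*}
a=\nabla F(\theta^t),\quad u=\avg\nabla f_n(\theta_{n,k}^t),\quad
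v=\avg\tilde g_{n,k}^t ,
\end{equation*}
so that $\theta^{t+1}=\theta^t-K\eta v$.

First, the triangle inequality gives $|v|\le G$ and
$|\theta_{n,k}^t-\theta^t|\le k\eta G$. Since
$\nabla F_{m(t)}(\theta^t)=\avg\nabla f_n(\theta^t)$, it also gives
\begin{equation}\label{eq:bias}
|u-a|\le\lambda_{m(t)}+\avg (Lk\eta G)\le\lambda_{m(t)}+\tfrac12\rho G .
\end{equation}

Next, each error $\tilde g_{n,k}^t-\nabla f_n(\theta_{n,k}^t)$ has mean zero
given the earlier draws. These errors are therefore orthogonal to $a$ and to
one another. Their average is $v-u$, so
\begin{equation}\label{eq:noise}
(a,v)=(a,u),\qquad |v-u|^2\le\frac{\sigma^2}{KN_{m(t)}} .
\end{equation}

Now let $\beta=\min\{\rho,\frac12\}$. Then $\rho\le\beta+\frac12\rho^2$, because
$(\rho-1)^2\ge0$. Using $|v|^2\le2|u|^2+2|v-u|^2$ for the first summand and
$|v|\le G$ for the second, we obtain
\begin{equation}\label{eq:split}
\rho|v|^2\le|u|^2+2\rho|v-u|^2+\tfrac12\rho^2G^2 .
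\end{equation}
The descent inequality \eqref{eq:descent} then yields
\begin{align}
\frac{2}{K\eta}&\,\E\bigl[F(\theta^{t+1})-F(\theta^t)\bigr]
\le-2(a,v)+\rho|v|^2\nonumber\\
&\overset{\text{\ding{192}}}{\le}
-|a|^2+|u-a|^2+2\rho|v-u|^2+\tfrac12\rho^2G^2\nonumber\\
&\overset{\text{\ding{193}}}{\le}
-|a|^2+2\lambda_{m(t)}^2+\frac{2L\eta\sigma^2}{N_{m(t)}}+\rho^2G^2 .
\label{eq:round}
\end{align}
Here \ding{192} inserts $(a,v)=(a,u)$ and Eq.~\eqref{eq:split} and completes the
square. Step \ding{193} uses Eqs.~\eqref{eq:bias} and \eqref{eq:noise} with
$(x+y)^2\le2x^2+2y^2$. Averaging Eq.~\eqref{eq:round} over $t$ and using
$\E F(\theta^T)\ge F^*$ proves Eq.~\eqref{eq:main}.
\end{proof}

\begin{remark}
Most ingredients are standard. Bounding the local displacement through $G$ is
as in \cite{stich,yu}. The separation of $v$ into $u$ and an average of
orthogonal errors is as in \cite{scaffold,wang}, and the completed square
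appears in \cite{yu,wang,ajalloeian}. Our addition is the split of $\rho$ in
Eq.~\eqref{eq:split}. Without it, a term $(2\rho-1)|u|^2$ survives, which is the
source of the usual condition $\rho\le1/2$. Bounding this term through $G$
afterwards gives a last constant that tends to $3/2$ as $\rho\to1$, and so
misses the required $4/3$.
\end{remark}

\begin{remark}
Compared with \cite{shi}, the linear term is never decomposed, so the two
inner-product lemmas used there are not needed. No term in
$\|\nabla F_{m(t)}\|^2$ has to be carried along and removed by a condition on
$\eta$. Heterogeneity and local drift enter together through
Eq.~\eqref{eq:bias}, which is proved before squaring and involves no nested
sums. Table~\ref{tab} summarizes the outcome.
\end{remark}

\begin{table}[t]
\caption{Comparison of the Two Derivations}\label{tab}
\centering
\begin{tabular}{lcc}
\toprule
 & Shi \etal\ \cite{shi} & This paper\\
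\midrule
Lemmas stated without proof & $3$ & $0$\\
Parts of the linear term & $3$ & $1$\\
Condition on $\eta>0$ & $LK\eta<1$ & none\\
Constants of the four terms & $4,\,2,\,2,\,4/3$ & $2,\,2,\,2,\,1$\\
\bottomrule
\end{tabular}
\end{table}

Two settings considered in \cite{shi} follow directly:
\begin{itemize}
\item \textbf{IID Scenario}: If every $F_m$ equals $F$, the heterogeneity term
vanishes. For equal cluster sizes, the three remaining terms have the same
order as in \cite[Theorem~1]{yu}.
\item \textbf{Random Schedule Scenario}: Let $m(t)$ be chosen at random, possibly
using the past, before the mini-batches of round $t$ are drawn. Read Assumptions
\ref{ass:grad} and \ref{ass:het} conditionally on $m(t)$. The proof of
Eq.~\eqref{eq:round} applies verbatim with $\E[\,\cdot\mid m(t)]$ in place of
$\E$. Taking expectations and averaging over $t$ gives Eq.~\eqref{eq:main} with
its right side replaced by its mean.
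\end{itemize}

\section{Worked Examples}\label{sec:ex}
This section verifies the two claims made above about \cite{shi}, using
instances that can be checked by hand.

\subsection{Basic Settings}
Every instance has $d=1$, $K=2$, $L=1$ and $LK\eta<1$. There is a single cluster
and gradients are exact, so $\lambda_{m(t)}=\sigma=0$.

\subsection{The Quadratic Term}
In our notation, the estimate of the quadratic term in \cite{shi} reads
\begin{equation}\label{eq:false}
|v|^2\le\frac{\sigma^2}{KN_{m(t)}}+|\nabla F_{m(t)}(\theta^t)|^2 .
\end{equation}
Take one client with $f_1(\theta)=\cos\theta$, $\theta^0=\pi/6$ and $\eta=1/4$.
All three assumptions hold with $G=1$. In the first round,
\begin{equation*}
|v|=\tfrac12\left(\sin\tfrac\pi6+\sin\left(\tfrac\pi6+\tfrac18\right)\right)
>\tfrac12=|F'(\theta^0)| ,
\end{equation*}
so Eq.~\eqref{eq:false} fails. It overlooks the change of the gradient within a
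round. Eq.~\eqref{eq:split} avoids the problem by comparing $v$ with $u$.

\subsection{The Smoothness Hypothesis}\label{sec:smooth}
Smoothness of $F$ alone does not suffice. Take $\eta=1/10$, $\theta^0=1$, and
two clients with
\begin{equation*}
f_1(\theta)=10(\theta-0.9)^2,\qquad f_2(\theta)=\theta^2-f_1(\theta).
\end{equation*}
Then $F(\theta)=\theta^2/2$ is $1$-smooth. The first client computes the
gradients $2,-2$ and the second computes $0,0$. Thus $\theta^t=1$ for all $t$,
and we may take $G=2$. The average squared gradient is $1$, whereas the bound of
\cite{shi} equals $10/T+16/75$, which is below $1$ for $T\ge13$.

Nor does it suffice to impose only the one-sided inequality \eqref{eq:descent}
on every $f_n$. Take $\eta=1/20$ and $\theta^0=0$. Let the graph of $f_1'$ join
$(-\eta,3)$ to $(0,1)$ linearly, let that of $f_2'$ join $(0,-2)$ to
$(2\eta,-2)$, and extend both with slope $1$. All slopes are at most $1$, so
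$f_1$, $f_2$ and $F$ satisfy Eq.~\eqref{eq:descent}. They are also bounded below.
The computed gradients $1,3,-2,-2$ sum to zero, so $\theta^t=0$ for all $t$ and
we may take $G=3$. The average squared gradient is $1/4$, whereas the bound of
\cite{shi} tends to $3/25$ as $T\to\infty$.

\section{Conclusion}\label{sec:con}
We have proved the EdgeFLow convergence theorem of Shi \etal\ by treating each
round as one inexact gradient step. Once the coefficient of the quadratic term
is split, a single completed square gives the bound, with smaller constants and
for every learning rate. The argument treats each round separately, so it does
not exploit cancellation among the biases of successive clusters. An equally
short analysis that captures this cancellation for cyclic schedules would be a
natural next step.

\end{document}
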